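\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\jj}{\mathrm{j}}
\DeclareMathOperator{\re}{Re}
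\DeclareMathOperator{\diag}{diag}

\title{SPRCA: Sparse Phase Retrieval via a Single Coded Aperture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recovery guarantees for phase retrieval from randomly coded diffraction patterns use a growing number of masks, and efficient sparse methods for Gaussian measurements are limited by a sample size quadratic in the sparsity. This paper shows that both limitations can be removed for objects that are sparse in the Fourier domain, such as crystals. The aperture has $n$ independent, identically distributed, bounded entries with nonzero mean and variance; a random block-unblock mask is an example. With high probability, a single diffraction pattern of $n$ pixels then determines, up to a global phase, every object with at most $cn/\log^4 n$ nonzero Fourier coefficients. A smoothed and thresholded iteration, called SPRCA, recovers all these objects in nearly linear time without knowing their sparsity. Its error is proportional to the noise plus the distance to sparsity. The sparsity range is optimal up to a factor $\log^3 n$ when $n$ is a power of two and the mask distribution has an atom. Further, for a fixed noiseless object with a known number $k$ of Fourier coefficients of comparable size, one suitably biased binary mask and $\mathcal{O}(k\log^4 n)$ detector pixels suffice. The main tool is a proof that one random mask produces Gaussian statistics simultaneously for all vectors of sparsity up to $cn/\log^4 n$.
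\end{abstract}

\section{Introduction}

Phase retrieval (PR) asks for a signal given only the moduli of linear measurements. It is a basic step in x-ray crystallography and coherent imaging, where detectors record intensities \cite{millane}. One way to make the problem well posed is to place a known mask, or coded aperture, next to the object and to record several coded diffraction patterns \cite{cls}. Apertures of this kind, including binary ones, have been proposed for crystallography \cite{pinilla1,pinilla2}. Every additional pattern is an additional exposure, which a fragile or moving sample may not tolerate. The case of one mask and one exposure is therefore of special interest \cite{horisaki,hu}.

The available theory for random apertures uses many masks. PhaseLift recovers a fixed signal of length $n$ from $\mathcal{O}(\log^4 n)$ patterns \cite{cls}. This was reduced to $\mathcal{O}(\log^2 n)$ in \cite{gkk} and recently to the optimal order $\log n$ in \cite{huangli}; see \cite{cai} for stability and for a non-convex formulation. For one mask, Fannjiang \cite{fannjiang} proved uniqueness from an oversampled pattern under constraints on the phases of the object. Without oversampling some prior is indispensable, since $n$ intensities cannot determine $n$ complex numbers.

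Sparsity is the natural prior. SPARTA \cite{sparta} estimates the support, computes a spectral initial guess, and refines it by thresholded gradient steps. SPRSF, by Pinilla, Bacca and Arguello \cite{sprsf}, does the same on a smoothed amplitude loss, and performs well numerically when the sparsity $k$ is overestimated. These methods are analyzed for Gaussian vectors and ask for order $k^2\log n$ measurements. There is evidence that, with far fewer than $n$ Gaussian measurements, a quadratic dependence on $k$ is unavoidable for efficient algorithms \cite{bb,av}. Specially designed measurements avoid it \cite{br,phasecode}, but those constructions do not consist of one mask followed by one Fourier transform. The closest result for a single mask is the convolutional PR theorem of Qu, Zhang, Eldar and Wright \cite{qu}. It treats a fixed signal with \emph{known} support, and in the worst case it also needs $n$ to exceed $k^2$.

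This paper shows that one pattern suffices up to nearly linear sparsity. A mask with nonzero mean splits the pattern of a Fourier-sparse object into two parts. The mean produces Bragg peaks, which locate the large coefficients but carry no phases. The fluctuation produces a diffuse background, which encodes the phases. We prove that the background behaves like a set of Gaussian measurements, simultaneously for all signals of sparsity at most $cn/\log^4 n$ (Theorem~\ref{thm:gauss}). It follows that a variant of SPRSF recovers all these signals stably from one pattern, in nearly linear time (Theorem~\ref{thm:main}). For a fixed noiseless signal of known sparsity whose nonzero entries have comparable size, a biased binary mask reduces the number of detector pixels to $\mathcal{O}(k\log^4 n)$ (Theorem~\ref{thm:few}). To the best of our knowledge, these are the first recovery guarantees for one coded pattern and an unknown support beyond sparsity $\sqrt n$. They concern structured measurements and do not affect the conjectured Gaussian barrier.

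Several ingredients come from earlier work. Phasing from the scattering between Bragg peaks has been demonstrated for disordered crystals \cite{ayyer}. The layout of the algorithm and its smoothing function are those of \cite{sparta,sprsf}, although no theorem of these papers is used. The proof of Theorem~\ref{thm:gauss} starts from Maurey's sampling argument and the level sets used for the restricted isometry property of Fourier matrices \cite{rv,bourgain,hr}. Those arguments control a sum over independent coordinates, whereas here every detector pixel depends on the whole mask. The new step is to reveal the mask one level set at a time and to follow the empirical characteristic function of the pattern.

\section{Sparse Phase Retrieval Problem}

Objects are indexed by a grid $\G=\mathbb{Z}_{n_1}\times\mathbb{Z}_{n_2}\times\mathbb{Z}_{n_3}$ with $n=n_1n_2n_3\ge3$ points; taking $n_l=1$ gives lower dimensions. Let $\jj=\sqrt{-1}$ and $\chi_\omega(p)=\exp(2\pi\jj\sum_l\omega_lp_l/n_l)$. The unitary Fourier matrix is $F_{\omega p}=n^{-1/2}\overline{\chi_\omega(p)}$. The unknown is the vector $\bx\in\C^n$ of Fourier coefficients of the object $\bF^H\bx$. The amplitudes recorded through an aperture $\bd\in\C^n$ are
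\begin{equation}\label{eq:model}
\bq=|\bB\bx|+\be,\qquad \bB=\bF\diag(\bd)\bF^H,
\end{equation}
where the modulus is entrywise, $\bq$ is nonnegative and $\be$ is arbitrary noise. The same equation describes a spatially sparse object imaged through a coded pupil.

\begin{definition}[Admissible aperture]
A random aperture is admissible if its entries are independent and identically distributed, bounded, and have nonzero mean and nonzero variance.
\end{definition}

We rescale so that the variance is one, and write $d_p=\beta+\xi_p$ with $\beta=\E d_p\ne0$ and $|\xi_p|\le M$. Then
\begin{equation}\label{eq:split}
\bB=\beta\bI+\bA,\qquad \bA=\bF\diag(\boldsymbol\xi)\bF^H.
\end{equation}
A mask that blocks each position with probability $1/2$ has $d_p\in\{0,2\}$ and $\beta=M=1$. Phase-only masks with nonzero mean and variance are also admissible.

The following notation is used. A vector is $k$-sparse if it has at most $k$ nonzero entries. The operator $\mathcal{H}_K$ keeps $K$ entries of largest modulus and sets the others to zero. For an index set $S$, $\bu_S$ is the restriction of $\bu$ to $S$, and $\bA_S$ consists of the columns of $\bA$ in $S$. The Euclidean norm is $\|\cdot\|$, logarithms are natural, and
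\[
d_r(\bz,\bx)=\min_{\theta\in\mathbb{R}}\|\bz-e^{\jj\theta}\bx\|.
\]

\section{Sparse Phase Retrieval Algorithm}

The analysis uses one deterministic property of the matrix $\bA$. If $\bg\sim\mathcal{CN}(0,\bI)$, then $\E\exp(\jj\re\bg^T\bh)=e^{-\|\bh\|^2/4}$, which motivates the next definition.

\begin{definition}[Gaussian-like matrix]\label{def:gauss}
Let $0<\epsilon<1$. A matrix $\bA\in\C^{m\times N}$ is $(\epsilon,k)$-Gaussian if every $k$-sparse $\bh$ with $\|\bh\|\le1/\epsilon$ satisfies
\begin{equation}\label{eq:def}
\bigl|\|\bA\bh\|^2-\|\bh\|^2\bigr|\le\epsilon\|\bh\|^2,\qquad
\Bigl|\frac1m\sum_{i=1}^m e^{\jj\sqrt m\re(\bA\bh)_i}-e^{-\|\bh\|^2/4}\Bigr|\le\epsilon .
\end{equation}
\end{definition}

\begin{theorem}[One mask is Gaussian-like]\label{thm:gauss}
For every $\epsilon\in(0,1)$ and $M\ge1$ there is $c>0$ with the following property. Let the $\xi_p$ be independent and centered, with $|\xi_p|\le M$ and $|\E|\xi_p|^2-1|\le c$. If $1\le k\le cn/\log^4n$, then $\bA=\bF\diag(\boldsymbol\xi)\bF^H$ is $(\epsilon,k)$-Gaussian with probability at least $1-e^{-\log^2n}$.
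\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

The next two lemmas convert Definition~\ref{def:gauss} into the estimates needed by the algorithm.

\begin{lemma}\label{lem:test}
Let $\psi:\C^3\to\C$ be continuous with at most quadratic growth, and let $\eta>0$. There is $\epsilon>0$, depending only on $\psi$ and $\eta$, such that every $(\epsilon,k)$-Gaussian matrix satisfies
\[
\Bigl|\frac1m\sum_{i=1}^m\psi\bigl(\sqrt m(\bA\bh_1)_i,\sqrt m(\bA\bh_2)_i,\sqrt m(\bA\bh_3)_i\bigr)-\E\psi(\bg^T\bh_1,\bg^T\bh_2,\bg^T\bh_3)\Bigr|\le\eta
\]
for all $\bh_1,\bh_2,\bh_3$ of norm at most one whose supports have a union of size at most $k$.
\end{lemma}
\begin{proof}
Otherwise there is a sequence of counterexamples with $\epsilon\to0$. Along a subsequence, the Gram matrices of $(\bh_1,\bh_2,\bh_3)$ converge. Apply \eqref{eq:def} to the linear combinations of the three vectors. The characteristic functions of the empirical measures on $\C^3$ converge pointwise to that of the limiting Gaussian law, and the second moments converge as well. By L\'evy's theorem the measures converge weakly, and the convergence of second moments makes the squared norm uniformly integrable. Hence both terms in the statement have the same limit, a contradiction.
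\end{proof}

\begin{lemma}\label{lem:small}
For every $\eta>0$ there is $\rho>0$ such that every $(\rho,k)$-Gaussian matrix satisfies $\|(\bA\bh)_I\|\le\eta\|\bh\|$ for all $k$-sparse $\bh$ and all sets $I$ of at most $\rho m$ rows.
\end{lemma}
\begin{proof}
Let $\|\bh\|=1$ and choose $a$ with $e^{-a}=\min(\eta^2/3,1)$. The function $(|w|^2-a)_+$ has mean $e^{-a}$ under $\mathcal{CN}(0,1)$. For small $\rho$, Lemma~\ref{lem:test} gives
\[
\|(\bA\bh)_I\|^2\le a\rho+\frac1m\sum_i\bigl(m|(\bA\bh)_i|^2-a\bigr)_+\le a\rho+2\eta^2/3\le\eta^2.\qedhere
\]
\end{proof}

Algorithm~\ref{alg} is stated for $\bA\in\C^{m\times N}$ and a working sparsity $K$, in two settings:
\begin{itemize}
\item[(a)] \emph{Unknown support:} $m=N$, $\beta\ne0$ and $\bB=\beta\bI+\bA$, as in \eqref{eq:split}.
\item[(b)] \emph{Known support:} $N=K$, $\beta=0$ and $\bB=\bA$.
\end{itemize}
Setting (a) is the main one, and setting (b) is used in Sections 4 and 5. The constant $c_0$ is that of Theorem~\ref{thm:det} below. If $\bq=\mathbf 0$, the output is $\mathbf 0$.

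\begin{algorithm}[h]
\caption{Sparse Phase Retrieval via a Single Coded Aperture (SPRCA)}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $\bA$, $\beta$, amplitudes $\bq$, working sparsity $K$, number of iterations $T$.
\State Set $\lambda_0=\|\bq\|/\sqrt{1+|\beta|^2}$ and choose $0<\mu_{(0)}\le c_0\lambda_0/\sqrt m$.
\State Let $S_0$ index the $K$ largest entries of $\bq$ in setting (a), and all columns in setting (b).
\State Let $\tilde\bx$ be a leading unit eigenvector of $\bY=\bA_{S_0}^H\diag\bigl(1-e^{-mq_i^2/\lambda_0^2}\bigr)\bA_{S_0}$.
\State Set $\bz^{(0)}=\lambda_0\tilde\bx$, extended by zero outside $S_0$.
\For{$t=0:T-1$}
\State $r_i=(\bB\bz^{(t)})_i\Bigl(1-q_i\big/\sqrt{|(\bB\bz^{(t)})_i|^2+\mu_{(t)}^2}\Bigr)$ for $i=1,\dots,m$
\State $\bz^{(t+1)}=\mathcal{H}_K\bigl(\bz^{(t)}-\tfrac43\bA^H\br\bigr)$ and $\mu_{(t+1)}=\mu_{(t)}/2$
\EndFor
\State \textbf{Output:} $\hat\bx=\bz^{(T)}$ if $\|\bz^{(T)}\|\le2\lambda_0$, and $\hat\bx=\mathbf 0$ otherwise.
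\end{algorithmic}
\end{algorithm}

\subsection{Initialization Stage}

By Lemma~\ref{lem:small}, the diffuse field $\bA\bx$ puts little energy on any small set of pixels. The Bragg term $\beta\bx$ puts all its energy on at most $K$ pixels. Hence the $K$ brightest pixels capture most of the energy of $\bx$. This replaces the marginal statistics of \cite{sparta,sprsf}, which are the source of the factor $k^2$. The phases are then estimated from $\bY$, whose bounded weights prevent the peaks from dominating the background.

\subsection{Thresholded Gradient Stage}

The smoothed loss of \cite{sprsf} is $\sum_i(\sqrt{|(\bB\bz)_i|^2+\mu^2}-q_i)^2$, and its Wirtinger gradient is $2\bB^H\br$. Line 8 propagates the same residual back through the centered mask, that is, through $\bA^H$ in place of $\bB^H$. This suppresses the contribution of the Bragg pixels. The smoothing keeps the residual continuous, and it is halved at every step so that it leaves no bias.

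\subsection{Convergence Conditions}

\begin{theorem}[Deterministic convergence]\label{thm:det}
There are $\epsilon_0,c_0>0$, depending only on $|\beta|$, with the following property. Suppose that $\bA$ is $(\epsilon_0,3K)$-Gaussian and, in setting (a), that $K\le\epsilon_0m$. Let $\bx\ne\mathbf0$ be $K$-sparse, and let $\bq=|\bB\bx|+\be$ be nonnegative with $\|\be\|\le c_0\|\bx\|$. Then the output of Algorithm~\ref{alg} satisfies
\[
d_r(\hat\bx,\bx)\le(3/4)^T\|\bx\|+24\|\be\|.
\]
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

Theorems~\ref{thm:gauss} and~\ref{thm:det} give the main result. It makes no assumption on the signal or on the noise.

\begin{theorem}[Recovery from one pattern]\label{thm:main}
For every admissible mask distribution there are $c,C>0$ such that the following holds whenever $K=\lfloor cn/\log^4n\rfloor\ge1$. With probability at least $1-e^{-\log^2n}$ over the mask, simultaneously for all $\bx\in\C^n$, all nonnegative data \eqref{eq:model} and all $T$, Algorithm~\ref{alg} returns $\hat\bx$ with
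\begin{equation}\label{eq:main}
d_r(\hat\bx,\bx)\le(3/4)^T\|\bx\|+C\bigl(\|\bx-\mathcal{H}_K(\bx)\|+\|\be\|\bigr).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

Each iteration costs $\mathcal{O}(n\log n)$ operations with the fast Fourier transform. The proofs allow $\tilde\bx$ to be any unit vector within distance $\epsilon_0$ of a leading eigenvector. They also show that, under the hypotheses of Theorem~\ref{thm:det}, the largest eigenvalue of $\bY$ is near $3/4$ and the others are near $1/2$. Thus $\mathcal{O}(\log n)$ power iterations from a random start suffice, with probability at least $1-n^{-10}$ for each input. The total cost is then $\mathcal{O}(n\log n\,(\log n+T))$.

\section{Advantages of the Proposed Approach}

The working sparsity in Theorem~\ref{thm:main} depends only on $n$ and on the mask distribution. The true sparsity is never used, and the nonzero entries may be arbitrarily small. For instance, an object that is invariant under a subgroup of $L$ translations has at most $n/L$ nonzero Fourier coefficients. The theorem therefore covers every crystal on the grid with at least $n/K=\mathcal{O}(\log^4n)$ unit cells, whatever its lattice and the contents of its cell.

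Stable uniqueness is also a consequence. Let $\bx$ and $\bx'$ be $K$-sparse. Applying \eqref{eq:main} to both with $\bq=|\bB\bx'|$, and letting $T\to\infty$, gives
\[
d_r(\bx,\bx')\le C\,\bigl\||\bB\bx|-|\bB\bx'|\bigr\|.
\]

The results are informative for centered masks as well, where $\bA$ is a random convolution. Its restricted isometry property, the first half of \eqref{eq:def}, is known in this range \cite{kmr}. Lemma~\ref{lem:test} with $\psi=|w_1|$ adds that $\|\bA\bh\|_1/\sqrt n$ is close to $\frac{\sqrt\pi}{2}\|\bh\|$ for all $\bh$ of sparsity at most $cn/\log^4n$. The corresponding estimate for subsampled Gaussian convolutions in \cite{djr} is limited to sparsity below $\sqrt n$, and the uniform Gaussian approximation in \cite{cn} uses many independent masks. Moreover, setting (b) applied to $\bA_S$ recovers every signal on every known support of size $k\le cn/\log^4n$. For Gaussian kernels, \cite{qu} needs $n$ to exceed $k$ times a polylogarithm times $n\|\bF^H\bx\|_\infty^2/\|\bx\|^2$, a factor that can equal $k$. For bounded masks, that factor is thus unnecessary.

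Finally, no method can improve the sparsity range of Theorem~\ref{thm:main} by more than a factor of order $\log^3n$.

\begin{theorem}[Limit of one random mask]\label{thm:lower}
Suppose that the mask distribution has an atom of mass $\pi_0\in(0,1)$, and let $n\to\infty$ along powers of two. With probability tending to one, there are orthogonal unit vectors $\bx_+,\bx_-$, each with at most $8\log(1/\pi_0)\,n/\log n$ nonzero entries, such that $|\bB\bx_+|=|\bB\bx_-|$.
\end{theorem}
\begin{proof}
See Appendix D.
\end{proof}

\section{Recovery from Few Detector Pixels}

Theorem~\ref{thm:main} reads the whole detector, because a Bragg peak may fall anywhere. To read only $m$ pixels, we bias the mask by a sum of weak gratings, which copies each peak to many positions. Put
\[
D=\Bigl\lceil\frac{200\,n\log n}{m}\Bigr\rceil,\qquad \Delta=\frac{Dm}{n},\qquad\alpha=\frac1{\sqrt D\log n}.
\]
Draw $\nu_1,\dots,\nu_D$ and the pixels $\omega_1,\dots,\omega_m$ uniformly from $\G$, and draw uniform signs $\sigma_1,\dots,\sigma_D$, all independently. Define
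\[
w_p=\alpha\sum_{a=1}^D\sigma_a\re\chi_{\nu_a}(p),
\]
and replace $\bw$ by zero in the unlikely case that $\|\bw\|_\infty>1$. Given these choices, the mask entries are independent, with $d_p=2$ with probability $(1+w_p)/2$ and $d_p=0$ otherwise. The data are $q_i=|(\bB\bx)_{\omega_i}|$ for $i=1,\dots,m$. Let $\bA$ be as in \eqref{eq:split}, now with $\xi_p=d_p-1-w_p$.

The decoder first finds the support by a majority rule, as in group testing \cite{duhwang}, and then calls Algorithm~\ref{alg}.
\begin{enumerate}
\item The score of $f\in\G$ is the $\lceil\Delta/2\rceil$-th largest of the readings $q_i$ with $\omega_i-f\in\{\nu_1,\dots,\nu_D\}$, or zero if there are too few. Let $\hat S$ index the $k$ largest scores.
\item Discard the readings whose pixel lies in $\hat S$ or in a translate $\hat S\pm\nu_a$. Let $m'$ readings remain.
\item Run Algorithm~\ref{alg} in setting (b) on these readings and on the corresponding rows of $\bA_{\hat S}$, both multiplied by $\sqrt{n/m'}$.
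\end{enumerate}

\begin{theorem}[Nearly linear number of pixels]\label{thm:few}
There is an absolute constant $C$ with the following property. Fix $0<\kappa\le1$ and a signal $\bx$ with exactly $k\ge1$ nonzero entries, each of modulus at least $\kappa\|\bx\|/\sqrt k$. Suppose that
\[
C\kappa^{-2}k\log^4n\le m\le n.
\]
With probability at least $1-Cn^{-2}$, the decoder finds the support of $\bx$ and returns $\hat\bx$ with $d_r(\hat\bx,\bx)\le(3/4)^T\|\bx\|$.
\end{theorem}
\begin{proof}
See Appendix E.
\end{proof}

The hypothesis on the smallest entry is the one under which \cite{sparta,sprsf} ask for order $k^2\log n$ Gaussian measurements. The scores cost $\mathcal{O}(mD)=\mathcal{O}(n\log n)$ operations, so the running time remains nearly linear in $n$.

\section{Conclusion}

One admissible aperture and one exposure determine every object with at most $cn/\log^4n$ nonzero Fourier coefficients, and SPRCA recovers these objects stably in nearly linear time. With a biased binary aperture, a fixed noiseless signal with $k$ comparable nonzero entries needs only $\mathcal{O}(k\log^4n)$ pixels. The constants have not been optimized, and no numerical claim is made for practical sizes. It remains open to close the gap of $\log^3n$, to make Theorem~\ref{thm:few} uniform over signals, and to recover an unknown support efficiently in this range when the mask has independent centered entries.

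\section*{Appendix A: Proof of Theorem \ref{thm:gauss}}

Put $R=1/\epsilon$, $\ell=\log(4n)$ and $b=R\sqrt{k/n}$. We take $c$ small enough that $b\le1/2$. Here $C$ denotes constants that depend only on $\epsilon$ and $M$. Let $\mathcal U$ be the set of vectors $\bF^H\bh$ with $\bh$ $k$-sparse and $\|\bh\|\le R$. For $\bu\in\C^n$ define
\[
\theta_\omega(\bu)=\re\sum_p\xi_pu_p\overline{\chi_\omega(p)},\qquad
\Phi(\bu)=\frac1n\sum_\omega e^{\jj\theta_\omega(\bu)},\qquad
Q(\bu)=\sum_p|\xi_p|^2|u_p|^2,
\]
and $\bar Q(\bu)=\E Q(\bu)$. If $\bu=\bF^H\bh$, then $Q(\bu)=\|\bA\bh\|^2$ and $\Phi(\bu)$ is the average in \eqref{eq:def}. Also $|\bar Q(\bu)-\|\bh\|^2|\le cR^2$. The first condition in \eqref{eq:def} is homogeneous and need only be checked on unit vectors. For small $c$ it is therefore enough to prove
\begin{equation}\label{eq:goal}
\mathcal E(\bu):=|\Phi(\bu)-e^{-\bar Q(\bu)/4}|+|Q(\bu)-\bar Q(\bu)|\le\epsilon/2\qquad\text{for all }\bu\in\mathcal U.
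\end{equation}
By Parseval's identity, $|\Phi(\bu)-\Phi(\bu')|\le M\|\bu-\bu'\|$. Hence $\mathcal E$ is $C$-Lipschitz on the ball of radius $2R$, for every value of the mask.

We use the following inequality \cite[Theorem 6.7]{blm}. Let $Z$ be a real function of independent variables. Let $\Gamma_p$ be the largest absolute change in $Z$ obtained by replacing the $p$-th variable alone. If $\sum_p\Gamma_p^2\le v$ at every point, then
\begin{equation}\label{eq:blm}
\mathbb P(|Z-\E Z|>s)\le2e^{-s^2/(2v)}.
\end{equation}

\begin{lemma}\label{lem:level}
Let $\bv,\bw\in\C^n$ be fixed vectors with disjoint supports, with $\|\bw\|\le2R$ and $\|\bw\|_\infty\le\lambda\le1$. For every $s\ge1$, with probability at least $1-6e^{-s^2}$,
\[
|\Phi(\bv+\bw)-e^{-\bar Q(\bw)/4}\Phi(\bv)|+|Q(\bw)-\bar Q(\bw)|\le C\lambda s.
\]
\end{lemma}
\begin{proof}
Condition on the mask outside the support of $\bw$. This fixes every $\theta_\omega(\bv)$.

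We first compute the conditional mean of $\Phi(\bv+\bw)$. For fixed $\omega$, the variables $X_p=\re(\xi_pw_p\overline{\chi_\omega(p)})$ are independent, centered and bounded by $M|w_p|$. Taylor's formula gives $|\E e^{\jj X_p}-e^{-\E X_p^2/2}|\le C|w_p|^3$. All these factors have modulus at most one, and $\sum_p|w_p|^3\le4R^2\lambda$, so
\[
\Bigl|\E e^{\jj\theta_\omega(\bw)}-e^{-\sum_p\E X_p^2/2}\Bigr|\le C\lambda.
\]
Next,
\[
\sum_p\E X_p^2=\tfrac12\bar Q(\bw)+\tfrac12\re\zeta_\omega,\qquad
\zeta_\omega=\sum_p(\E\xi_p^2)\,w_p^2\,\overline{\chi_\omega(2p)}.
\]
The map $p\mapsto2p$ is at most eight-to-one on $\G$. Parseval's identity and the Cauchy--Schwarz inequality give $\frac1n\sum_\omega|\zeta_\omega|^2\le8M^4\sum_p|w_p|^4\le C\lambda^2$. Since $e^{-y}$ is $1$-Lipschitz for $y\ge0$, averaging over $\omega$ shows that the conditional mean of $\Phi(\bv+\bw)$ is within $C\lambda$ of $e^{-\bar Q(\bw)/4}\Phi(\bv)$.

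We now bound the fluctuation. At a given value of the mask, put
\[
\gamma_p=\frac1n\sum_\omega e^{\jj\theta_\omega(\bv+\bw)}\chi_\omega(p),\qquad\text{so that}\qquad\sum_p|\gamma_p|^2=1.
\]
Replacing $\xi_p$, for $p$ in the support of $\bw$, adds $\re(g\overline{\chi_\omega(p)})$ to each $\theta_\omega$, where $|g|\le2M|w_p|$. Using $|e^{\jj y}-1-\jj y|\le y^2/2$, the change in $\Phi(\bv+\bw)$ is at most
\[
M|w_p|\bigl(|\gamma_p|+|\gamma_{-p}|\bigr)+2M^2|w_p|^2.
\]
The sum of the squares of these bounds is at most $C\lambda^2$. The change in $Q(\bw)$ is at most $M^2|w_p|^2$, and these bounds have the same property. Apply \eqref{eq:blm} to the real and imaginary parts of $\Phi(\bv+\bw)$ and to $Q(\bw)$.
\end{proof}

\emph{Step 1: nets.} Every $\bu=\bF^H\bh\in\mathcal U$ has $\|\bh\|_1\le R\sqrt k$. Hence $\|\bu\|_\infty\le b$, and $\bu$ lies in the convex hull of the $4n$ vectors $\pm\sqrt2\,b\chi_\omega$ and $\pm\jj\sqrt2\,b\chi_\omega$. Let $0<\eta\le b$, and average $r=\lfloor9b^2\ell/\eta^2\rfloor$ independent samples from a distribution on these vectors with mean $\bu$. By Hoeffding's inequality, the average is farther than $\eta$ from $\bu$ in the maximum norm with probability at most $4n\exp(-r\eta^2/(8b^2))<1$. The set $\mathcal N_\eta$ of all such averages is thus an $\eta$-net for $\mathcal U$ in the maximum norm, and
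\[
\log|\mathcal N_\eta|\le9b^2\ell^2/\eta^2.
\]

\emph{Step 2: level sets.} Fix $\delta\in(0,1/2]$. Put $b_l=2^{-l}b$ for $l=1,\dots,J$, where $J=\lceil\log_2(R\sqrt k/\delta)\rceil$, so that $b_J\le\delta/\sqrt n$. Given $\bu\in\mathcal U$, choose $\bu_l\in\mathcal N_{\delta b_l}$ with $\|\bu-\bu_l\|_\infty\le\delta b_l$, and define
\[
E_l=\{p\notin E_1\cup\dots\cup E_{l-1}:\ |\bu_l(p)|\ge b_l\},\qquad\bw_l=\bu_l\mathbf 1_{E_l}.
\]
These choices do not involve the mask. On $E_l$ we have $|u_p-\bw_l(p)|\le\delta|\bw_l(p)|$. Consequently $|\bw_l(p)|\le2|u_p|$ and $|u_p-\bw_l(p)|\le2\delta|u_p|$. A point of $E_l$ was not selected earlier, so $|u_p|\le3b_l$ there; for $l=1$ this follows from $\|\bu\|_\infty\le b$. Outside all the $E_l$ we have $|u_p|\le2b_J$. Writing $\bv_l=\bw_1+\dots+\bw_l$ and $\bv_0=\mathbf0$, we obtain
\begin{equation}\label{eq:levels}
\|\bw_l\|_\infty\le4b_l\le1,\qquad\|\bv_J\|\le2R,\qquad\|\bu-\bv_J\|\le2\delta(R+1).
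\end{equation}

\emph{Step 3: union bound.} The pair $(\bv_{l-1},\bw_l)$ is determined by $\bu_1,\dots,\bu_l$. As $\bu$ ranges over $\mathcal U$, it therefore takes at most $\exp(12\ell^24^l/\delta^2)$ values. Apply Lemma~\ref{lem:level} to each value, with $\lambda=4b_l$ and $s^2=13\ell^24^l/\delta^2$. The total probability of failure is at most
\[
6\sum_{l\ge1}\exp(-\ell^24^l/\delta^2)\le e^{-\ell^2}.
\]
The product $\lambda s$ is at most $15b\ell/\delta$ at every level. Since $Q$ and $\bar Q$ are additive over disjoint supports, the complementary event gives
\[
\mathcal E(\bv_l)\le\mathcal E(\bv_{l-1})+Cb\ell/\delta
\]
for all $l$ and all $\bu\in\mathcal U$. Now $\mathcal E(\mathbf0)=0$, so \eqref{eq:levels} and the Lipschitz property yield
\[
\mathcal E(\bu)\le C\delta+CJb\ell/\delta.
\]
Choose $\delta$ so that the first term is at most $\epsilon/4$. Then $J\le C\ell$, and the second term is at most $C\ell^2\sqrt{k/n}$. This is at most $\epsilon/4$ for small $c$, which proves \eqref{eq:goal}. \qed

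\section*{Appendix B: Proof of Theorem \ref{thm:det}}

The algorithm commutes with scaling, so assume $\|\bx\|=1$. Put $L=|\beta|+2$. Every $3K$-sparse $\bh$ satisfies $\|\bA\bh\|\le2\|\bh\|$ and $\|\bB\bh\|\le L\|\bh\|$. Write $U=\sqrt m\bA\bx$ and $G_{\bh}=\bg^T\bh$, where $\bg\sim\mathcal{CN}(0,\bI)$.

\emph{Step 1: contraction.} We show that there is $r_0\in(0,1/4]$, depending only on $|\beta|$, with the following property for small $\epsilon_0$. If $\bz$ is $K$-sparse, $d_r(\bz,\bx)\le r_0$ and $0<\sqrt m\mu\le r_0$, then the next iterate $\bz^+$ satisfies
\begin{equation}\label{eq:contract}
d_r(\bz^+,\bx)\le\tfrac34d_r(\bz,\bx)+6(\sqrt m\mu+\|\be\|).
\end{equation}

Multiply $\bx$ by a phase so that $\bh=\bz-\bx$ has norm $d_r(\bz,\bx)$. Then $\bx^H\bh$ is real. Let $\by=\bz-\frac43\bA^H\br$, and let $\Theta$ be the union of the supports of $\bz^+$ and $\bx$. Since $\bz^+$ is a best $K$-sparse approximation of $\by$, we have $\|(\by-\bz^+)_\Theta\|\le\|(\by-\bx)_\Theta\|$. Therefore
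\begin{equation}\label{eq:ht}
\|\bz^+-\bx\|\le2\max_{\bv}|\bv^H(\by-\bx)|,
\end{equation}
where $\bv$ ranges over the unit vectors supported on $\Theta$. The supports of $\bx,\bh,\bv$ have a union of size at most $3K$.

Put $\varphi_i=(|(\bB\bz)_i|^2+\mu^2)^{1/2}$ and split $\br=\br'+\br''$, where
\[
r_i'=\frac{(\bB\bz)_i}{\varphi_i}\bigl(|(\bB\bz)_i|-|(\bB\bx)_i|\bigr).
\]
Then $\|\br'\|\le L\|\bh\|$ and $|r_i''|\le\mu+|e_i|$, so
\begin{equation}\label{eq:rpp}
|\bv^H\bA^H\br''|\le2(\sqrt m\mu+\|\be\|).
\end{equation}

Let $\eta=1/(32(L+32))$, and take $\rho$ from Lemma~\ref{lem:small} for this $\eta$. Choose $0<a\le\eta/2$ with $5a^2\le\rho/3$. Then choose $0<r_0\le\eta a$ with $4r_0^2/(\eta a)^2\le\rho/3$. Put $H=\sqrt m\bA\bh$. Let $I$ be the set of rows with $|U_i|<a$ or $|H_i|>\eta a$, together, in setting (a), with the supports of $\bx$ and $\bz$.

Apply Lemma~\ref{lem:test} to a continuous function lying between the indicators of the discs of radii $a$ and $2a$. For small $\epsilon_0$, at most $5a^2m$ rows have $|U_i|<a$. By Markov's inequality, at most $4r_0^2m/(\eta a)^2$ rows have $|H_i|>\eta a$. The supports add at most $2\epsilon_0m$ rows. Thus $|I|\le\rho m$ for small $\epsilon_0$, and $\|(\bA\bv)_I\|\le\eta$.

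Define the continuous function
\[
\Lambda(u,h)=\frac{u\re(\bar uh)}{\max(|u|,a)^2},\qquad\text{which satisfies}\qquad|\Lambda(u,h)|\le|h|.
\]
We claim that
\begin{equation}\label{eq:lin}
|\sqrt m\,r_i'-\Lambda(U_i,H_i)|\le7\eta|H_i|\qquad\text{for }i\notin I.
\end{equation}
On these rows $\bB$ acts on $\bx$ and $\bz$ as $\bA$ does, and both $|H_i|$ and $\sqrt m\mu$ are at most $\eta|U_i|$. After a rotation and a scaling we may take $U_i=1$ and $H_i=h$, with $|h|\le\eta$. The scaled value $\varphi$ of $\varphi_i$ satisfies $|\varphi-1|\le2\eta$ and $\varphi\ge1/2$, so $|(1+h)/\varphi-1|\le6\eta$. Also $\bigl||1+h|-1-\re h\bigr|\le|h|^2$. These two bounds prove \eqref{eq:lin}.

Summing separately over $I$ and over its complement gives
\begin{equation}\label{eq:sum}
\Bigl|\bv^H\bA^H\br'-\frac1m\sum_i\overline{\sqrt m(\bA\bv)_i}\,\Lambda(U_i,H_i)\Bigr|\le\eta(L+2)\|\bh\|+28\eta\|\bh\|.
\end{equation}
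If $\bh\ne\mathbf0$, apply Lemma~\ref{lem:test} to $\psi=\bar w_3\Lambda(w_1,w_2)$ and the vectors $\bx,\bh/\|\bh\|,\bv$. For small $\epsilon_0$, the average in \eqref{eq:sum} is within $\eta\|\bh\|$ of $\E\,\overline{G_{\bv}}\Lambda(G_{\bx},G_{\bh})$. This is trivially true if $\bh=\mathbf0$.

Replacing $a$ by zero in $\Lambda$ changes the expectation by at most $\sqrt2\,a\|\bh\|\le\eta\|\bh\|$, by the Cauchy--Schwarz inequality. For $a=0$ we have $\Lambda(u,h)=\frac12(h+\bar hu^2/|u|^2)$. Decomposing $\bh$ and $\bv$ along $\bx$ and its orthogonal complement, the expectation becomes $\frac12\bv^H(\bh+\bx\bx^H\bh)$. Finally,
\[
\bh-\tfrac43\cdot\tfrac12(\bh+\bx\bx^H\bh)=\tfrac13(\bI-2\bx\bx^H)\bh
\]
has norm $\|\bh\|/3$. Together with \eqref{eq:rpp} and \eqref{eq:sum}, this gives
\[
|\bv^H(\by-\bx)|\le\Bigl(\tfrac13+\tfrac43(L+32)\eta\Bigr)\|\bh\|+\tfrac83(\sqrt m\mu+\|\be\|).
\]
The bracket equals $3/8$, and \eqref{eq:ht} proves \eqref{eq:contract}.

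\emph{Step 2: initialization.} Write $o(1)$ for quantities that tend to zero with $\epsilon_0+\|\be\|$, at a rate depending only on $|\beta|$. In setting (a), let $S$ be a set of exactly $K$ indices containing the support of $\bx$. Lemma~\ref{lem:small} gives $|\bx^H\bA\bx|\le\|(\bA\bx)_S\|=o(1)$. In both settings, therefore, $\|\bB\bx\|^2=1+|\beta|^2+o(1)$ and $\lambda_0=1+o(1)$.

In setting (a), write $\bq=|\beta||\bx|+\bw$, where $|w_i|\le|(\bA\bx)_i|+|e_i|$. The sets $S\setminus S_0$ and $S_0\setminus S$ have equal size, and the entries of $\bq$ on the second are at least those on the first. Since $\bq=\bw$ outside $S$, Lemma~\ref{lem:small} gives
\[
|\beta|\,\|\bx_{S\setminus S_0}\|\le\|\bq_{S_0\setminus S}\|+\|\bw_{S\setminus S_0}\|\le2\|\bw_{S\cup S_0}\|=o(1).
\]
So $\|\bx_{S_0}\|=1-o(1)$, which also holds trivially in setting (b).

The function $\mathcal T(s)=1-e^{-s^2}$ is $1$-Lipschitz with values in $[0,1]$. Put $\tau_i=|\mathcal T(\sqrt mq_i/\lambda_0)-\mathcal T(|U_i|)|$. On all rows in setting (b), and on the rows outside $S$ in setting (a),
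\[
\tau_i\le\sqrt m|e_i|/\lambda_0+|U_i|\,|1/\lambda_0-1|.
\]
Hence $\bar\tau:=\frac1m\sum_i\tau_i^2=o(1)$. At most $\bar\tau^{1/2}m$ rows have $\tau_i>\bar\tau^{1/4}$. By Lemma~\ref{lem:small}, $\sum_i\tau_i|(\bA\bv)_i|^2=o(1)$ uniformly over unit vectors $\bv$ supported on $S_0$. Lemma~\ref{lem:test} now gives
\[
\bv^H\bY\bv=\E\,\mathcal T(|G_{\bx}|)|G_{\bv}|^2+o(1)=\tfrac12+\tfrac14|\bx^H\bv|^2+o(1),
\]
because $|G_{\bx}|^2$ is a standard exponential variable. Thus $\bY$ is within $o(1)$ of $\frac12\bI+\frac14\bx_{S_0}\bx_{S_0}^H$ in operator norm. Its leading eigenvector, and any unit vector within $\epsilon_0$ of it, satisfies $|\bx^H\tilde\bx|=1-o(1)$. Consequently $d_r(\bz^{(0)},\bx)=o(1)$.

\emph{Step 3: induction.} Choose $\epsilon_0$ and $c_0$ so small that $\lambda_0\in[3/4,2]$ and each of $d_r(\bz^{(0)},\bx)$, $24\sqrt m\mu_{(0)}$ and $24\|\be\|$ is at most $r_0/3$. Induction with \eqref{eq:contract} and $\mu_{(t)}=2^{-t}\mu_{(0)}$ gives
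\[
d_r(\bz^{(t)},\bx)\le(3/4)^t\bigl(d_r(\bz^{(0)},\bx)+24\sqrt m\mu_{(0)}\bigr)+24\|\be\|\le r_0.
\]
In particular $\|\bz^{(T)}\|\le5/4\le2\lambda_0$, so $\hat\bx=\bz^{(T)}$ and the stated bound follows. \qed

\section*{Appendix C: Proof of Theorem \ref{thm:main}}

Take $\epsilon_0$ and $c_0$ from Theorem~\ref{thm:det}. For small $c$ we have $K\le\epsilon_0n$, and by Theorem~\ref{thm:gauss} the matrix $\bA$ is $(\epsilon_0,3K)$-Gaussian with the stated probability. Fix such a mask. Let $\bx'=\mathcal H_K(\bx)$ and $\be'=\bq-|\bB\bx'|$. The operator norm of $\bB$ is at most $|\beta|+M$, so
\[
\|\be'\|\le\|\be\|+(|\beta|+M)\|\bx-\bx'\|.
\]
If $\|\be'\|<c_0\|\bx'\|$, Theorem~\ref{thm:det} applied to $\bx'$ and the triangle inequality give \eqref{eq:main}. Otherwise $\|\bx'\|\le\|\be'\|/c_0$. The last line of the algorithm ensures that
\[
\|\hat\bx\|\le2\|\bq\|\le2(|\beta|+M)\|\bx'\|+2\|\be'\|.
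\]
Then $d_r(\hat\bx,\bx)\le\|\hat\bx\|+\|\bx'\|+\|\bx-\bx'\|$ gives \eqref{eq:main} again. \qed

\section*{Appendix D: Proof of Theorem \ref{thm:lower}}

Let $s$ be the largest power of two not exceeding $\log n/(2\log(1/\pi_0))$. For large $n$ we have $2\le s\le n$, and $\G$ has a subgroup $\mathbb H$ of order $s$. On each of its $n/s$ cosets, the mask equals the atom $d_*$ everywhere with probability $\pi_0^s\ge n^{-1/2}$. These events are independent, so with probability tending to one some coset $P$ has this property.

Take a character $\chi$ that is nontrivial on $\mathbb H$. The vectors $\bF\mathbf1_P$ and $\bF(\chi\mathbf1_P)$ have equal norms, and they are supported on different cosets of the annihilator of $\mathbb H$, each of size $n/s$. Their sum and difference, normalized, are orthogonal unit vectors $\bx_\pm$ with $|\bx_+|=|\bx_-|$. Each has at most $2n/s\le8\log(1/\pi_0)n/\log n$ nonzero entries. The objects $\bF^H\bx_\pm$ are supported on $P$, so $\bB\bx_\pm=d_*\bx_\pm$. \qed

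\section*{Appendix E: Proof of Theorem \ref{thm:few}}

Assume $\|\bx\|=1$ and let $S$ be its support. Taking $C$ large forces $n$ to be large. Since $m\le n$, we have $D\ge\Delta$ and $200\log n\le\Delta\le400\log n$. Each of the finitely many events used below fails with probability $\mathcal O(n^{-2})$.

\emph{Step 1: the mask.} Hoeffding's inequality for the signs $\sigma_a$ and a union bound give $\|\bw\|_\infty^2\le8/\log n$. Given $\bw$, the variables $\xi_p$ are independent and centered, with $|\xi_p|\le2$ and $\E\xi_p^2=1-w_p^2$. Hoeffding's inequality then gives
\begin{equation}\label{eq:sup}
\|\bA\bx\|_\infty\le\vartheta,\qquad\max_{\omega,f}|A_{\omega f}|\le\vartheta,\qquad\text{where }\vartheta=8\sqrt{\log n/n}.
\end{equation}
The second bound concerns only $n$ numbers, because $A_{\omega f}$ depends only on $\omega-f$. Multiplication by a character translates the spectrum, so
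\begin{equation}\label{eq:taps}
(\bB\bx)_\omega=x_\omega+\frac\alpha2\sum_{a=1}^D\sigma_a(x_{\omega-\nu_a}+x_{\omega+\nu_a})+(\bA\bx)_\omega.
\end{equation}
For $f\in S$ we have $\alpha|x_f|/2>2\vartheta$. Indeed, this follows from $n/D>1024\kappa^{-2}k\log^3n$, which holds for large $C$ because $n/D=m/\Delta$.

\emph{Step 2: the support.} Call an index $a$ clean for $f\in\G$ if
\[
f+\nu_a\notin S,\qquad f+2\nu_a\notin S,\qquad\text{and}\qquad\nu_a\ne\nu_{a'},\quad f+\nu_a\pm\nu_{a'}\notin S\quad\text{for all }a'\ne a.
\]
For a clean index, \eqref{eq:sup} and \eqref{eq:taps} show that the amplitude at $f+\nu_a$ is within $\vartheta$ of $\alpha|x_f|/2$. It exceeds $\vartheta$ if $f\in S$, and it is at most $\vartheta$ if $f\notin S$.

Given any collection of the other $\nu_{a'}$, the conditions involving them, together with the first two, exclude at most $9k+(2k+1)(D-1)\le9kD$ values of $\nu_a$. For large $C$ we have $9kD/n\le1/100$. Reveal the $\nu_a$ in increasing order. The number of indices $a$ that violate one of the first two conditions, or a condition with $a'<a$, is stochastically dominated by a binomial variable with parameters $D$ and $1/100$. Revealing them in decreasing order gives the same for the conditions with $a'>a$. Each count exceeds $D/20$ with probability at most $(e/5)^{D/20}\le n^{-6}$. Hence, for every $f$, at least $0.9D$ indices are clean, and they give distinct pixels.

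The pixels $\omega_i$ are independent of the mask. For each $f$, the number of them at clean positions $f+\nu_a$ is binomial with mean at least $0.9\Delta$. The number at the other positions $f+\nu_a$ is binomial with mean at most $0.1\Delta$. By Chernoff's bound and a union bound, the first number exceeds $\Delta/2$ and the second is below $\Delta/2$ for all $f$. The score of $f$ therefore exceeds $\vartheta$ exactly when $f\in S$, and $\hat S=S$.

\emph{Step 3: the sampled matrix.} Let $\epsilon>0$ be a small absolute constant, chosen in Step 4. Since $k\le n/(C\log^4n)$ and $\|\bw\|_\infty^2\le8/\log n$, Theorem~\ref{thm:gauss} with $M=2$ shows that $\bA$ is $(\epsilon/4,k)$-Gaussian. Condition on the mask, and let $\mathbf a_i^T$ be row $\omega_i$ of $\sqrt n\bA_S$. These rows are independent and identically distributed, and $\|\mathbf a_i\|^2\le64k\log n$ by \eqref{eq:sup}. We claim that the matrix $\tilde\bA$ with rows $\mathbf a_i^T/\sqrt m$ is $(\epsilon,k)$-Gaussian.

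The matrix Chernoff inequality \cite[Theorem 1.1]{tropp} applies to a sum of independent positive semidefinite $k\times k$ matrices of norm at most $L_0$, whose mean has spectrum in $[1/2,2]$. For $0<\eta<1$, the extreme eigenvalues of the sum stay above $1-\eta$ times the smallest and below $1+\eta$ times the largest eigenvalue of the mean, except with probability $2k\exp(-\eta^2/(6L_0))$. Taking $L_0=64k\log n/m$ and $\eta=\epsilon/4$ proves the first condition in \eqref{eq:def} for $\tilde\bA$.

For the second condition, let $\phi$ be $\sin$ or $\cos-1$. Both are $1$-Lipschitz and vanish at zero. Symmetrization and the contraction principle \cite[Theorem 4.12]{lt}, with independent uniform signs $\varepsilon_i$, give
\[
\E\sup_{\|\bh\|\le1/\epsilon}\Bigl|\frac1m\sum_i\phi(\re\mathbf a_i^T\bh)-\E\phi(\re\mathbf a_1^T\bh)\Bigr|
\le\frac4{\epsilon m}\E\Bigl\|\sum_i\varepsilon_i\mathbf a_i\Bigr\|\le\frac{32}\epsilon\sqrt{\frac{k\log n}m}.
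\]
The right side is at most $\epsilon/8$ for large $C$. Changing one row changes the supremum by at most $2/m$, so by \eqref{eq:blm} both suprema are at most $\epsilon/4$. The expectations over $\mathbf a_1$ are the averages over all rows of $\bA$, which satisfy \eqref{eq:def} with $\epsilon/4$. This proves the claim.

\emph{Step 4: recovery.} The discarded pixels form a set of size at most $3kD$. By Chernoff's bound, at most $6k\Delta$ readings are discarded, a fraction $\mathcal O(\log^{-3}n)$ of the total. Let $\bA'$ consist of the remaining rows of $\tilde\bA$, multiplied by $\sqrt{m/m'}$. The deletion changes the average in \eqref{eq:def} by at most twice the discarded fraction. By Lemma~\ref{lem:small}, it removes an arbitrarily small fraction of the energy once $\epsilon$ is small and $n$ is large. Thus $\epsilon$ can be fixed so that $\bA'$ is $(\epsilon_0,k)$-Gaussian, with $\epsilon_0$ from Theorem~\ref{thm:det} for $\beta=0$. As $\bA'$ has only $k$ columns, it is also $(\epsilon_0,3k)$-Gaussian.

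On the remaining pixels, all terms of \eqref{eq:taps} vanish except $(\bA\bx)_\omega$. The rescaled readings are therefore exactly $|\bA'\bx_S|$. Theorem~\ref{thm:det} in setting (b), with $\be=\mathbf0$, completes the proof. \qed

\end{document}
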